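\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimal Family-Level Graphical Gatekeeping with\\
Iterative Retesting and General Component Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypotheses in confirmatory trials are commonly arranged in families that
exchange significance level along a graph. Qiu, Guo and Sarkar proved
familywise error rate control for a retesting procedure on such a graph,
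with Bonferroni components and restricted feedback. We remove both
restrictions. Each family may use any valid intersection tests, consonant
or not, and transfers are driven by a confidence bound for the true nulls
in a family instead of by its rejections. The procedure strongly controls
the familywise error rate under arbitrary dependence between families. It
makes exactly the rejections of the full closed test, in polynomial time
for the usual symmetric tests. With Bonferroni or Simes components it
dominates the original procedure and the matched hypothesis-level graph,
and it is the most powerful of all procedures that improve on its
Bonferroni version and are valid under the same assumptions. In a normal
model with a growing gatekeeper family, its secondary power stays bounded
away from zero, while that of every sequentially rejective Bonferroni
procedure with the same initial levels tends to zero. If edges may differ
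within a family, computing the closed test becomes coNP-complete.
\end{abstract}

\section{Introduction}\label{sec:intro}

The objectives of a confirmatory trial are rarely equally important. They
are usually grouped into families, and the analysis plan states how much
significance level each family receives and where that level goes once it
is no longer needed. The plan must control the global familywise error
rate (FWER). Subject to this, it should waste no level and should be
possible to carry out step by step.

Gatekeeping procedures pass level from earlier to later families
\citep{dow2003}. In the multistage procedure of \citet{dtw2008}, an
error-rate function determines the amount passed. Graphical procedures
place individual hypotheses at the nodes of a graph and recycle the level
of each rejected node \citep{bretz2009,burman2009}. Graphs whose nodes are
families were studied by \citet{maurer2014}, with transfers after complete
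rejection, and by \citet{qyg2026}, with partial transfers in one forward
pass. Superchain procedures \citep{kd2013} combine partial transfers with
retesting, and the symmetric graphs of \citet{xi2019} accommodate equally
weighted tests such as Hochberg's.

Our starting point is the retesting procedure of \citet{qgs2016}, which we
call QGS. Their main theorem is that it strongly controls the FWER under
arbitrary dependence. Its components must be Bonferroni tests, and a family
may send back only a share of its \emph{initial} allocation. The authors
leave other components as an open problem. They also report that a matched
hypothesis-level graph contained the QGS rejections in all their
simulations, without proving this in general.

These stepwise methods release level when individual hypotheses are
rejected. Closed testing \citep{marcus1976} can do better. A test such as
that of \citet{simes1986} is not consonant: it may show that a family
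contains false nulls without identifying any. For this reason, mixture
gatekeeping procedures can be more powerful than their multistage
counterparts \citep{dkt2011,brech2011,dt2013}. Closed tests that combine
graphical weights with Simes or parametric tests inside groups were given
by \citet{bretz2011}, \citet{lu2016} and \citet{xi2017}. Without
consonance, they are computed by enumerating exponentially many
intersections. Exact polynomial algorithms are available for one
exchangeable family \citep{hommel1988,goeman2019,dobriban2020}, for
e-values on acyclic and certain other graphs \citep{hartog2025}, and for
generalized Bonferroni tests on forests \citep{guohe2026}.

This paper shows that on any family-level graph, retesting can attain the
full power of closed testing. The main results are as follows.
\begin{enumerate}
\item We give a retesting algorithm for arbitrary component tests that
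controls the FWER and reproduces the closed test exactly
(Theorem~\ref{thm:main}). For $n$ hypotheses in $m$ Bonferroni or Simes
families, it takes $O(n^2+nm^3)$ operations.
\item It dominates QGS, the matched hypothesis-level graph, and
forward-only procedures with general components (Theorem~\ref{thm:dom}
and its corollaries). The QGS theorem, and the containment observed in the
QGS simulations, both follow.
\item With Bonferroni, Hochberg or Simes components, it contains every
valid improvement of its Bonferroni version (Theorem~\ref{thm:opt}). No
further uniform improvement is possible under the same assumptions.
\item Its power can exceed that of all sequentially rejective Bonferroni
procedures with the same initial levels by an unbounded factor, even with
components that require only marginal validity (Theorem~\ref{thm:power}).
\end{enumerate}

Several ingredients are known. Our intersection tests are Bonferroni
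mixtures of the kind used in the closed tests just cited, so their validity
is routine. The random-walk description of graphical weights is used by
\citet{hartog2025}. Bounds on the number of true nulls come from
\citet{hommel1988}, \citet{bh2008} and \citet{gs2011}. Our search lowers
one coordinate at a time, by the monotonicity argument of \citet{hbm2007}
and \citet{gs2010}. The closest form of this argument is due to
\citet{bk2026}, who treat weakly consonant tests for discrete parameters.
Our closed tests need not be weakly consonant in the hypotheses. We show
that the argument nevertheless applies when the coordinates are the error
fractions of whole families, and that the individual decisions can be
recovered exactly. To our knowledge this reduction, and the optimality,
separation and hardness theorems, are new.

Section~\ref{sec:prelim} sets up the problem and defines the levels.
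Section~\ref{sec:main} contains the algorithms and main theorems.
Section~\ref{sec:power} compares power, and Section~\ref{sec:example} works
through an example. Section~\ref{sec:hard} considers hypothesis-level
edges, and Section~\ref{sec:conclusion} discusses the scope of the results.
The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Motivating example}

\begin{example}[Two-family problem]\label{ex:two}
A trial has four primary and two secondary hypotheses. The families start
with levels $0.04$ and $0.01$, and each passes released level to the other.
The Simes inequality is assumed within each family, but nothing is known
about dependence between them. Consider the hypothetical $p$-values
\[
(p_{11},p_{12},p_{13},p_{14})=(0.014,\,0.018,\,0.029,\,0.300),\qquad
(p_{21},p_{22})=(0.009,\,0.011).
\]
Even Hommel's procedure rejects nothing in either family at its initial
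level, so a method that waits for a rejection never starts. Yet the Simes
test shows at level $0.04$ that some primary hypothesis is false.
Section~\ref{sec:example} turns this information into four rejections.
\end{example}

\subsection{Notation and definitions}\label{sec:notation}

There are $n$ hypotheses in disjoint families $F_1,\dots,F_m$ of sizes
$n_1,\dots,n_m$. Hypothesis $h$ has $p$-value $p_h\in[0,1]$. For a set $J$
of hypotheses, write $J_i=J\cap F_i$, and let $p_{(k:J)}$ be the $k$th
smallest $p$-value in $J$. The set of true nulls is $T$. Marginal validity
means that
\begin{equation}\label{eq:marg}
\Pr(p_h\le u)\le u,\qquad h\in T,\quad u\in[0,1].
\end{equation}

The graph consists of initial levels $\alpha_i\ge0$ with
$\sum_i\alpha_i=\alpha\in(0,1)$ and a nonnegative matrix
$\mathbf G=(g_{ij})$ with zero diagonal and row sums at most one. We assume
that every family can be reached along edges of positive weight from a
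family with positive initial level, possibly itself. Any other family never
receives level and can be set aside.

The \emph{component} for $F_i$ assigns a statistic $P_i(J)\in[0,1]$ to each
$J\subseteq F_i$, with $P_i(\varnothing)=1$. Error control will require only
\begin{equation}\label{eq:valid}
\Pr\{P_i(T_i)\le u\}\le u,\qquad i=1,\dots,m,\quad u\in[0,1].
\end{equation}
The Bonferroni and Simes components are, respectively,
\[
P_i(J)=\min\{1,|J|p_{(1:J)}\}
\qquad\text{and}\qquad
P_i(J)=\min_{1\le k\le|J|}\frac{|J|\,p_{(k:J)}}{k}.
\]
The first satisfies \eqref{eq:valid} under \eqref{eq:marg}. The second does
so if, in addition, the true-null $p$-values within $F_i$ are independent
or suitably positively dependent \citep{simes1986,sarkar1998}. Dunnett,
Fisher and permutation tests may be used whenever they are valid, and
different families may use different tests.

Each family also has a prespecified \emph{error fraction}
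$f_i(J)\in[0,1]$, $J\subseteq F_i$, nondecreasing under inclusion and with
$f_i(\varnothing)=0$. It is the share of incoming level that $F_i$ keeps
when $J$ is its set of true nulls. The standard choice \citep{dtw2008} is
\begin{equation}\label{eq:trunc}
f_i(J)=\gamma_i+(1-\gamma_i)\frac{|J|}{n_i},\qquad J\ne\varnothing,
\end{equation}
with $\gamma_i\in[0,1]$. QGS corresponds to $\gamma_i=0$. For any set $J$
of hypotheses, put $f(J)=(f_1(J_1),\dots,f_m(J_m))$.

\subsection{Allocations and transfers}

For $\theta\in[0,1]^m$, let $a(\theta)$ be the smallest solution in
$[0,\infty]^m$ of
\begin{equation}\label{eq:flow}
a_i=\alpha_i+\sum_{j=1}^m(1-\theta_j)g_{ji}\,a_j,\qquad i=1,\dots,m,
\end{equation}
where $0\cdot\infty=0$. Thus $a_i(\theta)$ is the total level that enters
$F_i$ when each $F_j$ keeps the share $\theta_j$ of whatever it receives.
Forward and backward edges are treated alike. Define the \emph{budgets}
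\begin{equation}\label{eq:budget}
b_i(\theta)=\frac{\alpha\,\theta_ia_i(\theta)}{S(\theta)},\qquad
S(\theta)=\sum_{j=1}^m\theta_ja_j(\theta),
\end{equation}
for $\theta\ne0$, and $b_i(0)=0$. The factor $\alpha/S(\theta)$ is the
familiar rescaling of weights to sum to one. It recovers any level that the
graph loses, and it gives nothing to a family that receives no level.

Under \eqref{eq:trunc}, $f(J)$ depends only on the counts
$t=(|J_1|,\dots,|J_m|)$. For $t_i\ge1$ we then define the \emph{thresholds}
$c_i(t)=b_i(f(J))/t_i$.

\begin{lemma}\label{lem:budget}
\leavevmode
\begin{enumerate}
\item[(a)] Each $a_i(\theta)$ is nonincreasing in every coordinate. For
$\theta\ne0$ we have $0<S(\theta)\le\alpha$, so that
$b_i(\theta)\ge\theta_ia_i(\theta)$ and $\sum_ib_i(\theta)=\alpha$. If
$\mathbf G$ is irreducible with unit row sums, then $S(\theta)=\alpha$ for
$\theta\neq0$.
\item[(b)] The budget $b_i(\theta)$ is nonincreasing in $\theta_j$ for each
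$j\ne i$.
\item[(c)] Under \eqref{eq:trunc}, $c_i(t)$ is nonincreasing in every
coordinate on $\{t:t_i\ge1\}$.
\end{enumerate}
\end{lemma}

Call a set $J$ \emph{plausible} if
\begin{equation}\label{eq:plausible}
P_i(J_i)>b_i(f(J))\qquad\text{for all }i.
\end{equation}
The closed test rejects the set $R^*$ of hypotheses that lie in no
plausible set. We write $R^{\mathrm B}$ for $R^*$ when all components are
Bonferroni. As defined, $R^*$ involves $2^n-1$ intersection tests.

\section{Main Results}\label{sec:main}

We first treat Bonferroni and Simes components, for which one run of the
algorithm decides all hypotheses, and then general components.

\subsection{Bonferroni and Simes components}

Assume \eqref{eq:trunc}, and let $p_{i(1)}\le\dots\le p_{i(n_i)}$ be the
ordered $p$-values in $F_i$. Algorithm~\ref{alg:simes} maintains an upper
bound $t_i$ on the number of true nulls in each family. Lowering a bound
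releases level, whether or not a false hypothesis has been identified.

\begin{algorithm}[htbp]
\caption{Retesting with Bonferroni and Simes components}\label{alg:simes}
\begin{flushleft}
\textbf{Initialization.} Set $t=(n_1,\dots,n_m)$.

\medskip
\textbf{Stages.} Visit $F_1,\dots,F_m$ in order. At $F_i$, decrease $t_i$
by one and update the thresholds for as long as $t_i\ge1$ and
\begin{equation}\label{eq:step}
p_{i(n_i-t_i+k)}\le k\,c_i(t)
\end{equation}
holds for $k=1$ (Bonferroni family) or for some $1\le k\le t_i$ (Simes
family).

\medskip
\textbf{Stopping rule.} Stop after a stage that leaves $t$ unchanged, and
call the result $\hat t$. If $\hat t_i=0$, reject all of $F_i$. Otherwise
reject the hypotheses $h\in F_i$ with $p_h\le c_i(\hat t)$.
\end{flushleft}
\end{algorithm}

For two families with $g_{12}=g_{21}=1$ and $\gamma_1=\gamma_2=0$, put
$q_i=1-t_i/n_i$. Solving \eqref{eq:flow} gives
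\begin{equation}\label{eq:two}
c_1(t)=\frac{\alpha_1+q_2\alpha_2}{n_1(1-q_1q_2)},\qquad
c_2(t)=\frac{\alpha_2+q_1\alpha_1}{n_2(1-q_1q_2)}.
\end{equation}

\subsection{General components}

For general components, we decide on $h$ by provisionally assuming that $h$
is true. This assumption can lower the largest error fraction that remains
plausible in its family. The level so released can then return through a
cycle and refute the assumption. Algorithm~\ref{alg:general} captures this
feedback.

\begin{algorithm}[htbp]
\caption{Retesting with general components (one run for each hypothesis $h$)}
\label{alg:general}
\begin{flushleft}
\textbf{Initialization.} For the family containing $h$, list its subsets
that contain $h$. For every other family, list all its subsets, including
$\varnothing$. Arrange list $i$ in nonincreasing order of $f_i$. At any
time, let $K_i$ be the first remaining entry of list $i$, and let
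$K=\bigcup_iK_i$.

\medskip
\textbf{Stages.} Visit $F_1,\dots,F_m$ in order. At $F_i$, delete $K_i$
from its list and update $K$ for as long as
\[
P_i(K_i)\le b_i(f(K)).
\]

\textbf{Stopping rule.} Reject $h$ as soon as a list is empty. Retain $h$
after a stage with no deletion.
\end{flushleft}
\end{algorithm}

Call the components \emph{symmetric} if $f_i(J)$ depends only on $|J|$ and
$P_i(J)$ is a nondecreasing function of $(p_{(1:J)},\dots,p_{(|J|:J)})$,
the function depending only on $i$ and $|J|$.

\begin{proposition}[Termination and cost]\label{prop:cost}
Algorithm~\ref{alg:simes} stops within $n+1$ stages and uses $O(n^2+nm^3)$
arithmetic operations. A run of Algorithm~\ref{alg:general} makes at most
$\sum_i2^{n_i}$ deletions, each followed by a budget update costing
$O(m^3)$. For symmetric components, each list can be reduced to one set of
each size without changing the decision, and a run then makes at most $n$
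deletions.
\end{proposition}

Thus the cost is polynomial in the number of families for all components,
and polynomial in $n$ for symmetric ones.

\subsection{Global FWER control, dominance and optimality}

\begin{theorem}[Exactness and FWER control]\label{thm:main}
For every family-level graph, all components and error fractions, and every
data set, Algorithm~\ref{alg:general} rejects exactly $R^*$. So does
Algorithm~\ref{alg:simes} when it applies. Under \eqref{eq:valid}, with
arbitrary dependence between families,
\[
\Pr(R^*\cap T\ne\varnothing)\le\alpha .
\]
For Algorithm~\ref{alg:simes}, moreover, with probability at least
$1-\alpha$ no true null is rejected and $|T_i|\le\hat t_i$ for all $i$.
\end{theorem}

To compare with earlier methods, suppose that each family has a rejection
rule $R_i(\ell)\subseteq F_i$, indexed by a level $\ell$, such that
\begin{equation}\label{eq:compat}
R_i(\ell)\cap J\ne\varnothing\ \Longrightarrow\ P_i(J)\le\ell f_i(J),
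\qquad J\subseteq F_i.
\end{equation}
The Bonferroni rule $\{h\in F_i:p_h\le\ell/n_i\}$ satisfies this for the
Bonferroni component with $\gamma_i=0$. The truncated Holm, Hochberg and
Hommel rules satisfy it for the Simes component and \eqref{eq:trunc}.
Indeed, they reject a member of $J$ only if
$p_{(k:J)}\le\ell\{\gamma_ik/|J|+(1-\gamma_i)/n_i\}$ for some $k$, and this
bound is at most $k\ell f_i(J)/|J|$.

Call a procedure \emph{rejection-based} if each of its steps rejects some
or all members of a set $R_i(\ell)$ with $\ell\le a_i(f(A))$, where $A$ is
the set of hypotheses not rejected before that step. Families may be
visited in any order and any number of times.

\begin{theorem}[Dominance]\label{thm:dom}
For every data set, every rejection-based procedure rejects a subset
of $R^*$.
\end{theorem}

In stage $k$, QGS applies the Bonferroni rule to $F_1,\dots,F_m$ in turn,
at levels
\begin{equation}\label{eq:qgs}
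\alpha_{i(k)}=\alpha_i+\sum_{j<i}r_{j(k)}g_{ji}\alpha_{j(k)}
+\sum_{j>i}r_{j(k-1)}g_{ji}\alpha_j.
\end{equation}
Here $r_{j(k)}$ is the fraction of $F_j$ rejected by the end of stage $k$,
and $r_{j(0)}=0$. The \emph{matched graph} is the procedure of
\citet{bretz2009} with level $\alpha_i/n_i$ at each member of $F_i$ and
weight $g_{ij}/n_j$ on each edge from a member of $F_i$ to a member of
$F_j$. Denote the two rejection sets by $R^{\mathrm{QGS}}$ and
$R^{\mathrm{graph}}$.

\begin{corollary}[QGS and the matched graph]\label{cor:qgs}
Let $f_i(J)=|J|/n_i$, and let each component be Bonferroni or Simes. Then,
for all $p$-values,
\[
R^{\mathrm{QGS}}\subseteq R^{\mathrm{graph}}\subseteq R^{\mathrm B}
\subseteq R^*.
\]
If $\mathbf G$ is irreducible with unit row sums, then
$R^{\mathrm{graph}}=R^{\mathrm B}$. When all other $p$-values are small
enough, $R^{\mathrm B}$ rejects $h\in F_1$ whenever $p_h\le\alpha$, whereas
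QGS always requires $p_h\le\alpha/n_1$.
\end{corollary}

Since $R^{\mathrm B}$ needs only \eqref{eq:marg}, this recovers the QGS
theorem, and the improvement is strict on every graph with $n_1\ge2$.

\begin{corollary}[Forward-only procedures]\label{cor:forward}
Let $R_i(\ell)$, $0\le\ell<1$, be any rules that are nondecreasing in
$\ell$ and satisfy $\Pr\{R_i(\ell)\cap T_i\ne\varnothing\}\le\ell f_i(T_i)$.
Define
\[
P_i(J)=f_i(J)\inf\{\ell<1:R_i(\ell)\cap J\ne\varnothing\},
\]
with $P_i(J)=1$ if there is no such $\ell$. Then \eqref{eq:valid} and
\eqref{eq:compat} hold. On a layered acyclic graph, $R^*$ contains the
rejections of the procedure of \citet{qyg2026} with these rules and the
error-rate bounds $\ell f_i$.
\end{corollary}

The next theorem shows that nothing more can be gained. It concerns
components that are functions of the $p$-values and satisfy, for
$J\ne\varnothing$,
\begin{equation}\label{eq:type}
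\begin{gathered}
P_i(J)\le\min\{1,|J|p_{(1:J)}\},\\
\text{with equality if at most one $p$-value in $J$ is below $1$.}
\end{gathered}
\end{equation}
Examples are the Bonferroni and Simes components and the Hochberg component
$\min_k(|J|-k+1)p_{(k:J)}$.

\begin{theorem}[Optimality]\label{thm:opt}
Assume \eqref{eq:trunc} and \eqref{eq:type}. Let $\mathcal R$ be the class
of all rejection rules $R(p)$ such that
\begin{enumerate}
\item[(i)] $R(p)\supseteq R^{\mathrm B}(p)$ for all $p\in[0,1]^n$;
\item[(ii)] $\Pr\{R(p)\cap T\ne\varnothing\}\le\alpha$ for every set $T$
and every distribution of $p$ satisfying \eqref{eq:marg} and
\eqref{eq:valid}.
\end{enumerate}
Then $R^*\in\mathcal R$, and $R(p)\subseteq R^*(p)$ for every
$R\in\mathcal R$ and every $p$. This also holds for randomized rules, with
the inclusions holding almost surely for each $p$.
\end{theorem}

The competing rules need not be monotone, symmetric or graphical. In
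particular, $R^*$ is admissible, and it is the only admissible rule that
contains $R^{\mathrm B}$. With Bonferroni components, the theorem says that
$R^{\mathrm B}$ cannot be improved under the assumptions of QGS. For related
admissibility results on closed testing and on merging $p$-values, see
\citet{ghs2021} and \citet{vww2022}.

\paragraph{Relationship to superchain procedures.}
Superchain procedures divide the level differently, and we do not claim
that the budgets \eqref{eq:budget} dominate theirs. However, the proofs of
Theorems~\ref{thm:main} and~\ref{thm:opt} apply to any nonnegative budgets
that sum to $\alpha$ for $\theta\ne0$, have $b_i=0$ when $\theta_i=0$, and
satisfy Lemma~\ref{lem:budget}(b) and (c). The two-family truncated Holm
superchain with unit transitions, as specified by \citet{qgs2016}, is
$R^{\mathrm B}$ for the budgets
\[
b_1(\theta)=
\begin{cases}
\alpha_1\theta_1+\alpha_2(1-\theta_2),&\theta_1,\theta_2>0,\\
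\alpha,&\theta_1>0=\theta_2,\\
0,&\theta_1=0,
\end{cases}
\]
with $b_2$ defined symmetrically. These have all the required properties.
With these budgets and Simes components, Algorithm~\ref{alg:simes} is
therefore the best improvement of that superchain in the sense of
Theorem~\ref{thm:opt}.

\section{Power Comparison}\label{sec:power}

We now show that the gain can be unbounded. Let $F_1$ contain $N$ primary
hypotheses and $F_2$ one secondary hypothesis, with
$(\alpha_1,\alpha_2)=(\alpha,0)$ and $g_{12}=g_{21}=1$. All hypotheses are
false. Their $p$-values are independent, with distribution function
$\Psi(u)=\Phi\{\Phi^{-1}(u)+\mu\}$ for a fixed $\mu>0$. The \emph{secondary
power} is the probability of rejecting the secondary hypothesis.

A \emph{sequentially rejective Bonferroni procedure} \citep{hbm2007} has
prespecified thresholds $\tau_h(A)\ge0$, $h\in A$, that are nonincreasing in
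$A$ and satisfy $\sum_{h\in A}\tau_h(A)\le\alpha$. It repeatedly removes
from the unrejected set $A$ a hypothesis with $p_h\le\tau_h(A)$. This class
includes every hypothesis-level graph, whatever its edges.

\begin{theorem}\label{thm:power}
As $N\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] The secondary power tends to zero, uniformly over all
sequentially rejective Bonferroni procedures whose initial thresholds in
$F_1$ equal $\alpha/N$.
\item[(b)] It tends to zero for all rejection-based procedures that use a
truncated Holm, Hochberg or Hommel rule in $F_1$.
\item[(c)] For Algorithm~\ref{alg:simes} with Simes components and
$\gamma_1=0$, it tends to $\Psi(\alpha\Delta)$, where
$\Delta=\max_{0\le u\le1}\{\Psi(\alpha u)-u\}>0$.
\item[(d)] For $\eta\in(0,1)$, the symmetric component
\[
P_1(J)=\min\left\{1,\ \frac{|J|\,p_{(1:J)}}{1-\eta},\
\frac{2\,p_{(\lceil|J|/2\rceil:J)}}{\eta}\right\}
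\]
satisfies \eqref{eq:valid} under \eqref{eq:marg} alone. If
$\Psi(\eta\alpha/4)>3/4$, then Algorithm~\ref{alg:general} with this
component, $\gamma_1=0$ and the Bonferroni component in $F_2$ has secondary
power at least $\Psi(\alpha/2)-o(1)$.
\end{enumerate}
\end{theorem}

The limits in (c) and (d) approach one as $\mu$ grows, while those in (a)
and (b) are zero for every $\mu$. The reason is that the proportion of
individually rejected hypotheses vanishes, but the proportion known to be
false does not. For a single family, this contrast was established by
\citet{goeman2019}. Part (d) combines the Bonferroni test with that of
\citet{ruger1978}. It lowers the initial Bonferroni thresholds by the factor
$1-\eta$, and Theorem~\ref{thm:opt} shows that some loss is unavoidable
under marginal validity alone. Theorem~\ref{thm:power} is asymptotic and
does not quantify the gain for small families.

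\section{Clinical Trial Example}\label{sec:example}

We return to Example~\ref{ex:two}, with Simes components and
$\gamma_1=\gamma_2=0$.

\paragraph{Algorithm~\ref{alg:simes}.}
Table~\ref{tab:example} lists the steps, with thresholds from
\eqref{eq:two}. The algorithm ends at $\hat t=(2,0)$ with
$c_1(\hat t)=0.025$. It rejects $H_{11}$, $H_{12}$, $H_{21}$ and $H_{22}$.

\begin{table}[htbp]
\centering
\caption{Steps of Algorithm~\ref{alg:simes} in Example~\ref{ex:two}.
Thresholds are rounded.}\label{tab:example}
\begin{tabular}{cccll}
\toprule
$t$ & $c_1(t)$ & $c_2(t)$ & Comparison & Action\\
\midrule
$(4,2)$ & 0.0100 & 0.0050 & $0.018\le2c_1$ & lower $t_1$\\
$(3,2)$ & 0.0100 & 0.0100 & $0.009\le c_2$ & lower $t_2$\\
$(3,1)$ & 0.0129 & 0.0114 & $0.011\le c_2$ & lower $t_2$\\
$(3,0)$ & 0.0167 & -- & $0.029\le2c_1$ & lower $t_1$\\
$(2,0)$ & 0.0250 & -- & $0.029>c_1$, $0.300>2c_1$ & stop\\
\bottomrule
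\end{tabular}
\end{table}

\paragraph{Other procedures.}
The sets $\{H_{11},H_{13},H_{14}\}$ and $\{H_{12},H_{13},H_{14}\}$ have
Simes $p$-values $0.042$ and $0.0435$, both above $0.04$. The Simes
$p$-value of $F_2$ is $0.011>0.01$. Hence no Bonferroni, Holm, Hochberg or
Hommel rule, truncated or not, rejects anything at the initial levels. QGS,
the matched graph, and the forward-only and superchain procedures that start
from these rules and levels all make no rejection.

\begin{remark}
Level may reach a later family before any individual hypothesis in an
earlier family is rejected. If the protocol requires an individual primary
rejection, secondary claims can be withheld when there is none. Withholding
rejections preserves FWER control.
\end{remark}

\section{Limits of a Hypothesis-Level Extension}\label{sec:hard}

One might hope to extend the algorithms to graphs in which members of a
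family have different outgoing edges. Consider a hypothesis-level graph
whose nodes are partitioned into families. Let $\ell_h(J)$ be the level of
$h\in J$ after all nodes outside $J$ have been removed. The closed test of
\citet{bretz2011} and \citet{lu2016} rejects the intersection $J$ if, for
some $i$ and some $h\in J_i$,
\begin{equation}\label{eq:wsimes}
p_h\le\sum_{h'\in J_i:\ p_{h'}\le p_h}\ell_{h'}(J).
\end{equation}
On the matched graph of an irreducible $\mathbf G$ with unit row sums, this
closed test is $R^*$ with Simes components and $\gamma_i=0$, by
Lemma~\ref{lem:hit}. It is therefore computed by Algorithm~\ref{alg:simes}.

\begin{theorem}\label{thm:hard}
Fix a rational $\alpha\in(0,1)$. Given a hypothesis-level graph with
rational levels and weights, a partition, and rational $p$-values, it is
coNP-complete to decide whether the closed test based on \eqref{eq:wsimes}
rejects a specified hypothesis. This holds even for acyclic graphs with
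families of size at most two.
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, there is thus no exact polynomial algorithm
for general hypothesis-level edges. Specifying transfers at the family level
has a computational benefit in addition to being easier to communicate.

\section{Concluding Remarks}\label{sec:conclusion}

Retesting on a family-level graph requires neither Bonferroni components nor
restricted feedback. When transfers follow confidence bounds for the true
nulls, retesting reproduces the closed test for any components. For
Bonferroni, Hochberg and Simes components, the result is the best valid
improvement of the Bonferroni version.

The optimality statement is relative to \eqref{eq:marg} and
\eqref{eq:valid}. Stronger assumptions, such as independence, a known joint
distribution, or logical relations among hypotheses, can permit further
improvement. The theorem also does not rank different graphs or error
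fractions, which should reflect the objectives of the study. Choosing them
by simulation requires many evaluations of the closed test, and
Algorithm~\ref{alg:simes} makes these inexpensive.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{lemma}{0}

\subsection{Proof of Lemma~\ref{lem:budget}}

\begin{proof}
Let $M_{ji}=(1-\theta_j)g_{ji}$. Iterating \eqref{eq:flow} from zero shows
that its smallest solution is the row vector
\begin{equation}\label{eq:series}
a(\theta)=\sum_{k\ge0}(\alpha_1,\dots,\alpha_m)M^k .
\end{equation}
Every term is nonincreasing in $\theta$, and hence so is $a(\theta)$.

Let $X_0,X_1,\dots$ be a Markov chain with $\Pr(X_0=i)=\alpha_i/\alpha$ and
transition probabilities $g_{ij}$. The missing mass in each row leads to an
absorbing state, at which we set $\theta=0$. By \eqref{eq:series},
\begin{equation}\label{eq:walk}
a_i(\theta)=\alpha\,\mathbb E\sum_{k\ge0}\mathbf 1\{X_k=i\}
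\prod_{l<k}(1-\theta_{X_l}).
\end{equation}
Multiplying by $\theta_i$ and summing over $i$ gives a telescoping series:
\[
S(\theta)=\alpha\,\mathbb E\Bigl[1-\prod_{l\ge0}(1-\theta_{X_l})\Bigr].
\]
Thus $S\le\alpha$, and $S$ is nondecreasing in $\theta$. Every family is
visited with positive probability, so $S(\theta)>0$ for $\theta\ne0$. If
$\mathbf G$ is irreducible with unit row sums, every family is almost surely
visited infinitely often, and the product vanishes for $\theta\ne0$. This
proves (a).

If $\theta_i=0$, then $b_i=0$ whatever the other coordinates are. On
$\{\theta_i>0\}$, the ratio $a_i/S$ is finite and nonincreasing in every
coordinate. This proves (b). Part (c) follows from
\[
c_i(t)=\alpha\Bigl(\frac{\gamma_i}{t_i}+\frac{1-\gamma_i}{n_i}\Bigr)
\frac{a_i(f(J))}{S(f(J))},
\]
since $f(J)$ is nondecreasing in the counts $t$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:cost}}

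\begin{lemma}\label{lem:delete}
Run the stages of Algorithm~\ref{alg:general} on any nonempty lists of
subsets of $F_1,\dots,F_m$, each in nonincreasing order of $f_i$. Suppose
that $J$ is plausible and that $J_i$ is on list $i$ for every $i$. Then no
$J_i$ is ever deleted. Also, if a stage has no deletion, then the current
set $K$ is plausible.
\end{lemma}

\begin{proof}
Consider the first time that some $J_i$ is deleted, so that $K_i=J_i$. At
that time every $J_j$ is still on its list, and hence
$f_j(J_j)\le f_j(K_j)$. The $i$th coordinates of $f(J)$ and $f(K)$ agree.
By Lemma~\ref{lem:budget}(b),
\[
P_i(J_i)=P_i(K_i)\le b_i(f(K))\le b_i(f(J)),
\]
which contradicts \eqref{eq:plausible}. A stage with no deletion verifies
\eqref{eq:plausible} for $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{(i) Algorithm~\ref{alg:general}.} If $h$ lies in a plausible set,
Lemma~\ref{lem:delete} shows that no list is emptied, so $h$ is retained.
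Conversely, if $h$ is retained, the final set $K$ is plausible and contains
$h$. Hence the algorithm rejects exactly $R^*$.

\medskip\noindent
\textit{(ii) Algorithm~\ref{alg:simes}.} Let $L_i(s)$ consist of the $s$
hypotheses in $F_i$ with the largest $p$-values, with ties broken in a fixed
way. The test \eqref{eq:step} is equivalent to $P_i(L_i(t_i))\le t_ic_i(t)$.
The algorithm is therefore the deletion process on the lists
$L_i(n_i),\dots,L_i(0)$. The empty set is never deleted, because $b_i<1$.
By Lemma~\ref{lem:delete}, $K=\bigcup_iL_i(\hat t_i)$ is plausible.

If $J$ is plausible, so is $\bigcup_iL_i(|J_i|)$, since it has the same
budgets and no smaller values of $P_i$. Lemma~\ref{lem:delete} then gives
\begin{equation}\label{eq:counts}
|J_i|\le\hat t_i\qquad\text{for all $i$ and every plausible $J$.}
\end{equation}

Fix $h\in F_i$. If $\hat t_i=0$, then $h\in R^*$ by \eqref{eq:counts}.
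Suppose next that $\hat t_i\ge1$ and $p_h\le c_i(\hat t)$. If a plausible
set $J\ni h$ had counts $t$, then \eqref{eq:counts} and
Lemma~\ref{lem:budget}(c) would give
\[
P_i(J_i)\le t_ip_h\le t_ic_i(\hat t)\le t_ic_i(t)=b_i(f(J)),
\]
a contradiction. So $h\in R^*$.

Finally, suppose that $\hat t_i\ge1$ and $p_h>c_i(\hat t)$. If $h\in K$,
then $h\notin R^*$. Otherwise, replace the member of $K_i$ with the smallest
$p$-value by $h$. The counts and budgets do not change. The smallest
$p$-value in the new $i$th part is $p_h>c_i(\hat t)$, and its other order
statistics are unchanged. The new set is thus plausible, and again
$h\notin R^*$.

\medskip\noindent
\textit{(iii) Error control.} The budgets $b_i(f(T))$ are not random. By
\eqref{eq:valid},
\[
\Pr(T\text{ is not plausible})
\le\sum_i\Pr\{P_i(T_i)\le b_i(f(T))\}\le\sum_ib_i(f(T))\le\alpha .
\]
When $T$ is plausible, $R^*\cap T=\varnothing$. In the setting of
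Algorithm~\ref{alg:simes}, \eqref{eq:counts} then also applies to $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Fix $\theta\ne0$. Let $U$ be the set of families from which some family with
$\theta_i>0$ can be reached, including those families themselves. Only the
$a_i$ with $i\in U$ are needed for the budgets. A path that ends in $U$ lies
entirely in $U$, so \eqref{eq:series} may be restricted to the submatrix
$M_{UU}$. From any state in $U$, a shortest path to a state with
$\theta_i>0$ has positive weight under $M$, and it ends at a row whose sum
is below one. Hence $M_{UU}$ has spectral radius below one, and
$a_U=(\alpha_i)_{i\in U}(I-M_{UU})^{-1}$. This takes $O(m^3)$ operations.

Algorithm~\ref{alg:simes} makes at most $n$ decrements and so has at most
$n+1$ stages. Each decrement costs $O(n+m^3)$. The unsuccessful checks in a
stage cost $O(n)$ in total, and sorting costs $O(n\log n)$. This gives the
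first bound. The bound for Algorithm~\ref{alg:general} is at most the total
length of the lists.

For symmetric components, keep only the sets $L_i(s)$ in families not
containing $h$. In the family of $h$, keep for each $s\ge1$ the set formed
by $h$ and the $s-1$ other members with the largest $p$-values. Replacing
each part of a plausible set $J\ni h$ by the listed set of the same size
preserves plausibility. Part (i) of the preceding proof therefore applies to
the reduced lists, which have $n$ nonempty entries in all.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:dom} and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
We show that a rejection-based procedure never rejects a member of a set $J$
satisfying
\begin{equation}\label{eq:weak}
P_i(J_i)>f_i(J_i)\,a_i(f(J))\qquad\text{for all }i.
\end{equation}
This suffices, because every plausible set satisfies \eqref{eq:weak} by
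Lemma~\ref{lem:budget}(a). Consider the first step that rejects a member of
$J$, say in $F_i$ at level $\ell$. Before this step $J\subseteq A$, so
$\ell\le a_i(f(A))\le a_i(f(J))$. Then \eqref{eq:compat} gives
$P_i(J_i)\le f_i(J_i)a_i(f(J))$, contrary to \eqref{eq:weak}.
\end{proof}

\begin{lemma}\label{lem:levels}
Suppose that each step of a procedure applies a rule $R_i$ at a level
\[
\ell=\alpha_i+\sum_j\rho_jg_{ji}\ell_j .
\]
Here $0\le\rho_j\le1-f_j(A_j)$ for the current unrejected set $A$, and
$\ell_j$ is either $\alpha_j$ or a level used earlier for $F_j$. Then the
procedure is rejection-based.
\end{lemma}

\begin{proof}
Use induction over the steps. We have $\alpha_j\le a_j(f(A))$. Since $A$
only shrinks, the induction hypothesis and Lemma~\ref{lem:budget}(a) give
the same bound for every earlier level of $F_j$. By \eqref{eq:flow},
\[
\ell\le\alpha_i+\sum_j\{1-f_j(A_j)\}g_{ji}a_j(f(A))=a_i(f(A)).\qedhere
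\]
\end{proof}

The next lemma is the known random-walk representation. We include a proof
for completeness. When node $s$ is removed, the procedure of
\citet{bretz2009} updates the levels $\ell_v$ and edge weights $w_{uv}$ by
\begin{equation}\label{eq:bretz}
\ell_v'=\ell_v+\ell_sw_{sv},\qquad
w_{uv}'=\frac{w_{uv}+w_{us}w_{sv}}{1-w_{us}w_{su}}\quad(u\ne v),
\end{equation}
with $w'_{uv}=0$ if the denominator vanishes.

\begin{lemma}\label{lem:hit}
For a hypothesis-level graph of total level $\alpha$, let $Y_0,Y_1,\dots$ be
the chain that starts with probabilities proportional to the initial levels
and moves according to the initial edge weights. When the remaining nodes
form the set $A$, the level of $v\in A$ is
$\alpha\Pr(\text{$Y$ first visits $A$ at $v$})$. For the matched graph and
$f_j(J)=|J|/n_j$, this level equals $a_i(f(A))/n_i$ for $v\in A_i$.
\end{lemma}

\begin{proof}
We use induction on the number of removed nodes. We also show that $w_{uv}$
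is the probability that the chain started at $u$ first visits
$A\setminus\{u\}$ at $v$. Both claims hold initially. On removing $s$, the
strong Markov property gives the first formula in \eqref{eq:bretz}. Let $x$
and $y$ be the probabilities of first visiting $A\setminus\{u,s\}$ at $v$,
starting from $u$ and $s$ respectively. Then $x=w_{uv}+w_{us}y$ and
$y=w_{sv}+w_{su}x$, which gives $x=w'_{uv}$ when $w_{us}w_{su}<1$. If
$w_{us}w_{su}=1$, the chain started at $u$ never visits
$A\setminus\{u,s\}$, and $x=0$.

For the matched graph, $Y_k$ can be generated by drawing a uniform member of
$F_{X_k}$, independently for each $k$ given the chain $X$. Each draw from
$F_j$ misses $A$ with probability $1-|A_j|/n_j$. The last claim now follows
from \eqref{eq:walk}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qgs}]
First take all components to be Bonferroni. QGS is rejection-based by
\eqref{eq:qgs} and Lemma~\ref{lem:levels}. The matched graph is
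rejection-based by Lemma~\ref{lem:hit}, so
$R^{\mathrm{graph}}\subseteq R^{\mathrm B}$.

Let $J$ be the final unrejected set of the matched graph. Then
$p_h>a_i(f(J))/n_i$ for all $i$ and $h\in J_i$, so $J$ satisfies
\eqref{eq:weak}. By the proof of Theorem~\ref{thm:dom}, QGS rejects no
member of $J$, and hence $R^{\mathrm{QGS}}\subseteq R^{\mathrm{graph}}$. If
$\mathbf G$ is irreducible with unit row sums, \eqref{eq:weak} is the same
as \eqref{eq:plausible}. Then $J$ is plausible and
$R^{\mathrm B}=R^{\mathrm{graph}}$. A Simes $p$-value never exceeds the
Bonferroni $p$-value, so $R^{\mathrm B}\subseteq R^*$.

Finally, \eqref{eq:qgs} gives $\alpha_{1(k)}\le\alpha$, so the QGS threshold
in $F_1$ is at most $\alpha/n_1$. The claim about $R^{\mathrm B}$ is
Lemma~\ref{lem:forced} below with $T=\{h\}$, for which the threshold is
$\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:forward}]
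Property \eqref{eq:compat} is immediate. Write $\varphi=f_i(T_i)$, and let
$E_\ell=\{R_i(\ell)\cap T_i\ne\varnothing\}$. These events increase with
$\ell$. If $u<\varphi$, then $\{P_i(T_i)\le u\}\subseteq E_\ell$ for each
$\ell\in(u/\varphi,1)$. Its probability is thus at most $\ell\varphi$, and
we let $\ell$ decrease to $u/\varphi$. If $\varphi\le u<1$, then
$\{P_i(T_i)\le u\}=\bigcup_{\ell<1}E_\ell$, which has probability at most
$\varphi\le u$. This proves \eqref{eq:valid}.

The forward-only procedure tests $F_i$ once, at level
$\alpha_i+\sum_j\{1-f_j(A_j)\}g_{ji}\ell_j$, where the sum is over earlier
layers and $\ell_j$ is the level used for $F_j$. Lemma~\ref{lem:levels} and
Theorem~\ref{thm:dom} complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

For $h\in J_i$, write $c(h,J)=c_i(|J_1|,\dots,|J_m|)$. By
Lemma~\ref{lem:budget}, $c(h,J)$ is nonincreasing in $J$, and
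$\sum_{h\in J}c(h,J)=\alpha$ for $J\ne\varnothing$. With Bonferroni
components, $J$ is plausible exactly when $p_h>c(h,J)$ for all $h\in J$.
Let $\delta$ be the smallest positive value among the numbers $c(h,J)$.

\begin{lemma}\label{lem:forced}
Let $T$ be any set and $h\in T$. If $p_h\le c(h,T)$ and $p_v\le\delta$ for
all $v\notin T$, then $h\in R^{\mathrm B}(p)$.
\end{lemma}

\begin{proof}
Suppose that $J\ni h$ is plausible for Bonferroni components. Then
$c(v,J)<\delta$, and hence $c(v,J)=0$, for all $v\in J\setminus T$.
Therefore
\[
\sum_{v\in J\cap T}c(v,J)=\alpha=\sum_{v\in J\cap T}c(v,J\cap T).
\]
Each term on the left is at most the corresponding term on the right, so
they are equal. Thus $c(h,J)=c(h,J\cap T)\ge c(h,T)\ge p_h$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The inequality in \eqref{eq:type} gives $R^*\supseteq R^{\mathrm B}$, so
$R^*\in\mathcal R$ by Theorem~\ref{thm:main}.

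Suppose that, at some point $x$, a rule $R\in\mathcal R$ rejects a
hypothesis $h_0\notin R^*(x)$ with probability $\rho>0$. For a nonrandomized
rule, $\rho=1$. Choose a set $T\ni h_0$ that is plausible at $x$, and take
it as the set of true nulls. We construct a distribution that violates (ii).

Write $c_h=c(h,T)$ and $\beta_i=b_i(f(T))$, so that $\beta_i=|T_i|c_h$ for
$h\in T_i$. Let $\pi_i$ be the value of $P_i(T_i)$ at $x$. Plausibility
gives $\pi_i>\beta_i$, and \eqref{eq:type} then gives $x_h>c_h$ for all
$h\in T$. Choose $\varepsilon>0$ with
\[
\varepsilon\le1-\alpha,\qquad
\varepsilon\le x_h-c_h\quad(h\in T),\qquad
\varepsilon\le\pi_i-\beta_i\quad(1\le i\le m).
\]
For $h\in T$, let $y^h$ have coordinate $c_h$ at $h$, coordinate $1$ on
$T\setminus\{h\}$, and coordinate $\delta$ outside $T$. Let
\[
p=\begin{cases}
y^h&\text{with probability }c_h,\quad h\in T,\\
x&\text{with probability }\varepsilon,\\
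(1,\dots,1)&\text{with probability }1-\alpha-\varepsilon.
\end{cases}
\]
This defines a distribution because $\sum_{h\in T}c_h=\alpha$.

For $h\in T$, the variable $p_h$ equals $c_h$ with probability $c_h$, equals
$x_h\ge c_h+\varepsilon$ with probability $\varepsilon$, and equals $1$
otherwise. Hence \eqref{eq:marg} holds. By the equality case of
\eqref{eq:type}, $P_i(T_i)$ equals $\beta_i$ at the points $y^h$ with
$h\in T_i$, which have total probability $\beta_i$. It equals
$\pi_i\ge\beta_i+\varepsilon$ at $x$, and it equals $1$ at the remaining
points. Hence \eqref{eq:valid} holds.

By (i) and Lemma~\ref{lem:forced}, $R$ rejects the true null $h$ at $y^h$.
At $x$ it rejects the true null $h_0$ with probability $\rho$. Its FWER is
therefore at least $\alpha+\varepsilon\rho>\alpha$, contradicting (ii).
\end{proof}

\begin{remark}
For Bonferroni and Simes components, the theorem remains true if
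\eqref{eq:valid} is assumed for every subset of $T_i$. In a Bonferroni
family this follows from \eqref{eq:marg}. In a Simes family, for
$h\in J\subseteq T_i$, we have $x_{(k:J)}\ge x_{(k:T_i)}>kc_h$ for all
$k\le|J|$. Thus $P_i(J)>|J|c_h$ at $x$, and the same check applies after
reducing $\varepsilon$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:power}}

\begin{proof}
Denote the secondary hypothesis by $s$. The function $\Psi$ is continuous
and concave, with $\Psi(0)=0$, $\Psi(\alpha)<1$, and $\Psi(u)/u\to\infty$ as
$u\to0$. When $\theta_2=1$, equation \eqref{eq:flow} gives
\begin{equation}\label{eq:gate}
a_1=\alpha,\qquad b_1=\alpha\theta_1,\qquad a_2=b_2=\alpha(1-\theta_1).
\end{equation}

\noindent\textit{(a)} For a set $W$, let $A(W)$ be the final unrejected set
when the procedure is run without ever removing a member of $W$. Call
$A\supseteq W$ stable if $p_h>\tau_h(A)$ for all $h\in A\setminus W$. By
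monotonicity, no member of a stable set is ever removed. The final set is
itself stable. So $A(W)$ is the largest stable set, and it does not depend
on the order of removal.

Put $A=A(\{s\})$ and $L=\tau_s(A)$. For $h\in F_1$, put
$\sigma_h=\tau_h(A(\{s,h\}))$. Then $L$ is independent of $p_s$, and
$\sigma_h\in[\alpha/N,\alpha]$ is independent of $p_h$. If $p_s>L$, the
original procedure stops at $A$ and retains $s$. Similarly, if
$p_h>\sigma_h$, then $A=A(\{s,h\})$, so $h\in A$ and $\tau_h(A)=\sigma_h$.
Hence
\[
L+\sum_{h\in F_1}\sigma_h\mathbf 1\{p_h>\sigma_h\}\le\alpha,
\qquad\text{and so}\qquad
\mathbb EL\le\alpha-\sum_{h\in F_1}\mathbb E[\sigma_h\{1-\Psi(\sigma_h)\}].
\]
Let $C=1/\{1-\Psi(\alpha)\}$ and $N\ge C$. If $C\alpha/N\le u\le\alpha$,
then $u\{1-\Psi(u)\}\ge\alpha/N$. If $\alpha/N\le u\le C\alpha/N$, then
$u\{1-\Psi(u)\}\ge(\alpha/N)\{1-\Psi(C\alpha/N)\}$. It follows that
$\mathbb EL\le\alpha\Psi(C\alpha/N)$. By Jensen's inequality, the secondary
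power is at most
\[
\mathbb E\Psi(L)\le\Psi\{\alpha\Psi(C\alpha/N)\}\to0.
\]

\noindent\textit{(b)} Until $s$ is rejected, $F_1$ is tested at level at
most $\alpha$, by \eqref{eq:gate}. Let $B=\{h\in F_1:p_h>\alpha\}$. If
$h\in F_1$ is rejected during this period, \eqref{eq:compat} shows that the
Simes $p$-value of $B\cup\{h\}$ is at most $\alpha$. This forces
$p_h\le\alpha/(|B|+1)$. Let $r$ be the number of primary $p$-values that
meet this bound. Since $|B|/N\to1-\Psi(\alpha)>0$, the Glivenko--Cantelli
theorem gives $r/N\to0$ almost surely. Also $f_1(A_1)\ge|A_1|/N$, so by
\eqref{eq:gate} the level for $s$ is at most $\alpha r/N$. The secondary
power is at most $\mathbb E\Psi(\alpha r/N)\to0$.

\medskip\noindent\textit{(c)} Let $Z(u)$ count the primary $p$-values that
are at most $u$, and put
\[
D=\max_{1\le k\le N}\{Z(k\alpha/N)-k+1\}\in\{0,\dots,N\}.
\]
While $t_2=1$ we have $c_1=\alpha/N$, so \eqref{eq:step} reads
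$Z(k\alpha/N)-k+1>N-t_1$. This inequality cannot hold for $k>t_1$. The first
visit to $F_1$ therefore ends with $N-t_1=D$, and $s$ is rejected exactly
when $p_s\le\alpha D/N$. By the Glivenko--Cantelli theorem, $D/N\to\Delta$
almost surely, so the power tends to $\Psi(\alpha\Delta)$. We have
$\Delta>0$ because $\Psi(u)/u\to\infty$ as $u\to0$.

\medskip\noindent\textit{(d)} For a nonempty set $J$ of true nulls, Markov's
inequality applied to the number of $p$-values at most $v$ gives
$\Pr(p_{(\lceil|J|/2\rceil:J)}\le v)\le2v$. Hence
$\Pr\{P_1(J)\le u\}\le(1-\eta)u+\eta u=u$ for $u<1$.

With probability tending to one, fewer than $N/4$ primary $p$-values exceed
$\eta\alpha/4$. Assume this and $p_s\le\alpha/2$, and let $J\ni s$. If
$|J_1|\ge N/2$, then more than half the $p$-values in $J_1$ are at most
$\eta\alpha/4$. Thus $P_1(J_1)\le\alpha/2\le b_1(f(J))$ by \eqref{eq:gate}.
If $|J_1|<N/2$, then $p_s\le\alpha/2\le b_2(f(J))$. In neither case is $J$
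plausible, so $s\in R^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
A hypothesis is retained exactly when it lies in an intersection that
\eqref{eq:wsimes} does not reject. By Lemma~\ref{lem:hit}, the levels for a
given intersection are $\alpha$ times hitting probabilities of a finite
chain. They can be computed in polynomial time, so the problem is in coNP.

For hardness, take a 3-SAT formula with $d\ge3$ variables and $k\ge1$
clauses, each with three distinct literals. Put $\lambda=\alpha/(2d)$, and
construct the following acyclic graph.
\begin{itemize}
\item Each variable gives a family of two nodes, one for each of its
literals. Both have initial level $\lambda$ and $p$-value $2\lambda$.
\item Each clause gives a singleton family with initial level zero and
$p$-value $3\lambda/k$. Each literal has an edge of weight $1/k$ to every
clause that contains it.
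\item A last singleton family $\{z\}$ has initial level zero and $p$-value
$3\lambda/k$. Each clause has an edge of weight one to $z$.
\end{itemize}
The initial levels sum to $\alpha$, and all row sums are at most one. We
show that $z$ is retained if and only if the formula is satisfiable.

Given a satisfying assignment, let $J$ consist of the true literals, all
clauses, and $z$. Each variable family has one member in $J$, with level
$\lambda$ and $p$-value $2\lambda$. Each clause has at most two literals
outside $J$, so its level is at most $2\lambda/k$. The level of $z$ is zero.
Thus $J$ is not rejected, and $z$ is retained.

Conversely, suppose that $J\ni z$ is not rejected. It cannot contain both
literals of a variable, since \eqref{eq:wsimes} would then hold with
equality. Suppose that all three literals of some clause lie outside $J$.
If that clause is in $J$, its level is $3\lambda/k$. If it is not, the level
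of $z$ is at least $3\lambda/k$. In both cases \eqref{eq:wsimes} holds, a
contradiction. The literals in $J$ are therefore consistent and meet every
clause, so they extend to a satisfying assignment.
\end{proof}

\end{document}
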